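# Exact conditions and a sharp threshold for estimating the number of neurons in a spike train

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Loh (2011) model the number of neurons in a spike train as the number $\nu$ of atoms of a mixing distribution that also has a continuous part. Their estimator is strongly consistent when a tuning parameter exceeds a bound depending on the unknown distribution. This article gives an estimator that needs no such bound, together with necessary and sufficient conditions for consistent estimation. It then determines when $\nu$ can be estimated uniformly. For Gaussian noise of variance $\sigma^2$, well separated atoms and a continuous part with density at most $L$, the minimax error probability passes from 1 to 0 as the smallest weight crosses $(\pi/\mathscr C)\,\sigma L/\sqrt{\log(nL^2)}$. Here $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant. The threshold is attained without knowledge of the noise law or a bound on $\nu$, and it extends to Student and other supersmooth noise. For Gaussian noise and a bounded number of possibly clustered atoms, the boundary is found up to constants, uniformly in $0\le L\le1$.

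## 1. Introduction

An electrode in the brain picks up the spikes of several neurons at once. Before the spikes can be assigned to their sources, one has to decide how many sources there are [cf. Lewicki (1998)]. A neuron firing alone reproduces its own waveform, up to noise. Neurons firing almost together produce a superposition that varies continuously with the time lags.

After projecting the waveforms on a fixed direction, Li and Loh (2011) arrive at observations $X_i=\theta_i+Y_i'$, $1\le i\le n$. The signals $\theta_i$ have distribution
$$F=\sum_{j=1}^{\nu}\pi_j\delta_{\mu_j}+G,\tag{1}$$
where the $\mu_j$ are distinct, the $\pi_j$ are positive, and the nonatomic measure $G$ accounts for overlapping spikes. The errors $Y_i'$ have an unknown law $Q$ with characteristic function $\psi$. Silent stretches of the recording supply a second sample $Y_1,\ldots,Y_m$ from $Q$. All the $\theta_i,Y_i',Y_l$ are independent. The aim is to estimate $\nu=\nu(F)<\infty$.

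Li and Loh count the large eigenvalues of an empirical trigonometric moment matrix of order $p+1$. Their Theorem 2 shows that this count is strongly consistent if the atoms lie in $[0,2\pi)$, $G$ has a density with bounded periodization, $\psi(1),\ldots,\psi(p)$ are nonzero, and $p$ is sufficiently large. How large $p$ must be depends on $F$. The theorem therefore does not supply one estimator that is consistent over the model, and it does not say which configurations can be resolved from a given sample.

This article strengthens that theorem in two ways. First, a single estimator is shown to be strongly consistent whenever $\nu$ is identifiable. The noise is arbitrary, and $G$ may have an unbounded density or be singular. We also give an exact condition on the class of admissible $G$. In particular, absolute continuity alone makes consistent estimation impossible.

Second, we locate the boundary of uniform consistency. Suppose that the weights are at least $w$, the atoms are at least $\Delta$ apart, and $G$ has a density at most $L$. For supersmooth noise, let $\Omega$ be the frequency at which $L|\psi|$ falls to about $n^{-1/2}$. When $\Delta\Omega\to\infty$, the exact critical weight is
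$$w^*=\frac{\pi}{\mathscr C}\,\frac{L}{\Omega},\qquad \frac{\pi}{\mathscr C}=5.8077\ldots.$$
A finite multiple of $L/\Omega$ still suffices when $\lim\Delta\Omega>2\pi$, and none does when $\lim\Delta\Omega<2\pi$.

For $G=0$ and a known kernel there are many consistent estimators of $\nu$ [cf. Dacunha-Castelle and Gassiat (1997); James, Priebe and Marchette (2001)]. The strongest uniform results we know are those of Gassiat and Naulet (2026), which extend X. Liu and Zhang (2024). For $G=0$, known Gaussian noise and at most $K$ closely spaced atoms on the line, they show that $n\asymp w^{-2}\Delta^{-(4K-4)}$ observations are necessary and sufficient. They also treat the dependence on $K$ and on the dimension, which we do not. Theorem 6 below contains this rate as the case $L=0$ and shows how it changes once $L$ exceeds $n^{-1/2}$.

For $G\ne0$, Gugushvili, van Es and Spreij (2011) find minimax rates for the mass of one atom whose location is known, under known noise. Panov and Ryabchenko (2026) estimate both parts of (1) from noiseless data. In deterministic super-resolution without a continuous part, Moitra (2015) proves a sharp transition in the separation, and P. Liu and Zhang (2021) obtain the exponent $2K-2$ for detecting the number of sources. These are the counterparts of our constant $2\pi$ and of the exponent in Theorem 6. We know of no earlier minimax boundary for $\nu$ in (1) with $G\neq0$.

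Several of our tools are borrowed. Minimizing the number of atoms over a confidence set is the neighborhood procedure of Donoho (1988). Compactness and category arguments for consistency follow the approach of Dembo and Peres (1994). The heavy-tailed background in one lower bound is a device of Fan (1991), and exact constants in bias-dominated deconvolution appear in Butucea and Tsybakov (2008). The main new step is an $L^1$ substitute for the eigenvalue argument, in which the loss does not depend on the number of atoms.

Section 2 states the resulting inequality. Section 3 introduces the estimator and treats strong consistency. Section 4 treats uniform consistency and contains the main result, Theorem 5. Section 5 has some concluding remarks, and the proofs are in the Appendix. We write $\mathbf i=\sqrt{-1}$, $\operatorname{sinc}x=(\sin x)/x$ and $\widetilde H(t)=\int e^{-\mathbf itx}\,dH(x)$, with $\psi=\widetilde Q$. Absolutely continuous measures are identified with their densities.

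## 2. An inequality for trigonometric moments

A bounded continuous function has *bandwidth* $T$ if its distributional Fourier transform is supported in $[-T,T]$. Bandwidths add under multiplication. Let $\mathscr C$ be the least constant such that
$$|f(0)|\le\mathscr C\|f\|_1\quad\text{for all integrable $f$ of bandwidth $\pi$}.\tag{2}$$
Hörmander and Bernhardsson (1993) showed that $0.5409288219\le\mathscr C\le0.5409288220$. Equality in (2) holds for a real function $\varphi$ with $\varphi(0)=1$ [cf. Bondarenko, Ortega-Cerdà, Radchenko and Seip (2025)]. Applying (2) to translates of $\varphi$ gives $|\varphi|\le1$.

Let $\mathcal F(L)$ be the set of distributions (1) for which $G$ has a density at most $L$. For $K\le\infty$, let $\mathcal F_K(L,w,\Delta)$ consist of those members with $1\le\nu\le K$, all $\pi_j\ge w$, and $|\mu_j-\mu_k|\ge\Delta$ for $j\ne k$. For $0<s\le\infty$ define
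$$\ell_K(s)=\max\Big\{1-\frac{2\pi}{s},\ \frac1{2K}\Big(\frac{\min(1,s)}{8K}\Big)^{2K-2}\Big\},$$
where the second entry is $0$ if $K=\infty$, and
$$\kappa_K(s)=\max\Big\{\frac{\ell_K(s)}{2\pi},\ \frac{\mathscr C}{\pi}\Big[1-5\Big(\frac{2\pi}s\Big)^{2/3}\Big]\Big\}.$$
Note that $\kappa_K(\infty)=\mathscr C/\pi$.

**Theorem 1.** *Let $F\in\mathcal F_K(L,w,\Delta)$, and let $F'\in\mathcal F(L)$ have fewer atoms than $F$. Then for every $T>0$,*
$$\frac1{2\pi}\int_{-T}^T|\widetilde F(t)-\widetilde{F'}(t)|\,dt\ \ge\ wT\kappa_K(T\Delta)-L.$$

Nothing is assumed about the weights or the spacing of the atoms of $F'$. This is why the estimator in Section 4 needs neither $w$ nor $\Delta$.

## 3. A fewest-atoms estimator for $\nu$

Put
$$\phi_n(t)=\frac1n\sum_{i=1}^ne^{-\mathbf itX_i},\qquad\psi_m(t)=\frac1m\sum_{l=1}^me^{-\mathbf itY_l},\qquad\|f\|^2=\int\frac{|f(t)|^2}{\pi(1+t^2)}\,dt.$$
Given a tolerance $\varepsilon>0$, we say that a distribution $F'$ *fits* if $\|\widetilde{F'}\psi_m-\phi_n\|<\varepsilon$. The set of samples for which some member of a given class fits is open, so the estimators below are measurable. They are set to $0$ if nothing fits. We call $F'$ *equivalent* to $F$ if $F'*Q=F*Q$.

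**Lemma 1.** *For $x>0$, each of the events $\|\phi_n-\widetilde F\psi\|\ge(1+x)/\sqrt n$ and $\|\psi_m-\psi\|\ge(1+x)/\sqrt m$ has probability at most $e^{-x^2/2}$. On the event*
$$E_\varepsilon=\{\|\phi_n-\widetilde F\psi\|+\|\psi_m-\psi\|<\varepsilon\},$$
*every distribution equivalent to $F$ fits. On the same event, every measurable $z$ with $|z|\le1$ and $\|z\psi_m-\phi_n\|<\varepsilon$ satisfies $\|(z-\widetilde F)\psi\|<2\varepsilon$.*

A *gauge* is a function $\omega:(0,1]\to[0,\infty)$ with $\omega(h)\to0$ as $h\to0$. Fix a gauge and closed sets $\Theta_1\subset\Theta_2\subset\cdots$, with $\Theta_k=\mathbb R$ unless stated otherwise. Let $\mathcal M_k$ be the set of distributions (1) with at most $k$ atoms, all in $\Theta_k$, such that
$$G(I)\le k\,\omega(|I|)\quad\text{for every open interval $I$ of length }|I|\le1.\tag{3}$$
Write $\mathcal M=\bigcup_k\mathcal M_k$, and take
$$\varepsilon=\frac{1+2\sqrt{\log n}}{\sqrt n}+\frac{1+2\sqrt{\log m}}{\sqrt m}.$$
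Let $\hat k$ be the least $k$ for which some member of $\mathcal M_k$ fits. Define $\hat\nu$ to be the least number of atoms of a fitting member of $\mathcal M_{\hat k}$.

**Theorem 2.** *Let $Q$ be any probability distribution and let $F\in\mathcal M$. Suppose that every member of $\mathcal M$ equivalent to $F$ has $\nu(F)$ atoms. Then $\hat\nu\to\nu(F)$ almost surely as $\min(m,n)\to\infty$.*

*The hypothesis holds for all $F\in\mathcal M$ if $\{\psi\ne0\}$ is dense in $\mathbb R$. It also holds if $\bigcup_k\Theta_k=[0,2\pi)$ and $\psi$ has no integer zeros.*

The hypothesis is necessary for consistency on $\mathcal M$, since equivalent distributions generate the same data. The last condition on $\psi$ is the one that Li and Loh's theorem needs in order to cover every $\nu$.

The single gauge $\omega(h)=1/\log(e/h)$ covers every $G$ with a Hölder continuous distribution function, singular or not. It also covers every density $g$ with $\int g\log^+g<\infty$. Indeed, splitting at the level $h^{-1/2}$ gives $G(I)\le\sqrt h+2\int g\log^+g/\log(1/h)$ when $|I|=h<1$.

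The next theorem shows that some gauge is unavoidable. Let $\mathcal B$ be a nonempty, translation-invariant family of nonatomic measures of mass at most 1. One may think of those in the unit ball of a function space. Let $\mathcal F[\mathcal B]$ consist of the distributions (1) such that $G\le\sum_ic_iB_i$ for some $B_i\in\mathcal B$ and some summable $c_i\ge0$. Put $\omega_{\mathcal B}(h)=\sup_{B\in\mathcal B}B((0,h))$.

**Theorem 3.** *Suppose that $Q$ has a density and $\{\psi\ne0\}$ is dense.*

(a) *If $\omega_{\mathcal B}(h)\to0$ as $h\to0$, then $\hat\nu$ with gauge $\omega_{\mathcal B}$ is strongly consistent at every $F\in\mathcal F[\mathcal B]$.*

(b) *Otherwise no estimator converges in probability to $\nu(F)$ at every $F\in\mathcal F[\mathcal B]$. This remains true if $Q$ is known, $\nu\in\{2,3\}$, $F$ is supported in $[0,2]$, and $G(\mathbb R)\le\beta$ for a given $\beta\in(0,1)$.*

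Part (b) applies when $\mathcal B$ is the family of all probability densities.

## 4. Uniform consistency and its limits

### 4.1. A finite sample guarantee

Given $L\ge0$ and $\alpha\in(0,1)$, we now take
$$\varepsilon=\big(1+\sqrt{2\log(2/\alpha)}\big)(n^{-1/2}+m^{-1/2}),\qquad\hat\nu_L=\min\{\nu(F'):F'\in\mathcal F(L)\text{ fits}\}.$$
This estimator does not involve $Q$, $K$, $w$ or $\Delta$.

For comparison we also consider an eigenvalue count in the manner of Li and Loh (2011) and Gassiat and Naulet (2026). Let $z(t)$ be the point of the closed unit disc nearest to $\phi_n(t)/\psi_m(t)$, with $z(t)=0$ if $\psi_m(t)=0$. Let $\hat M_T$ be the self-adjoint operator on $L^2[-T/2,T/2]$ with kernel $z(t-t')$. Finally, put
$$R(T)=\Big(\int_{-T}^T\frac{1+t^2}{|\psi(t)|^2}\,dt\Big)^{1/2}.$$

**Theorem 4.** *For every $Q$ and every $F\in\mathcal F_K(L,w,\Delta)$, the following hold with probability at least $1-\alpha$.*

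(a) *$\hat\nu_L\le\nu$, with equality if $wT\kappa_K(T\Delta)>L+\varepsilon R(T)$ for some $T>0$.*

(b) *If $\zeta\ge\varepsilon R(T)$ and $wT\ell_K(T\Delta)>2\pi(L+2\zeta)$, then exactly $\nu$ eigenvalues of $\hat M_T$ exceed $2\pi(L+\zeta)$.*

To assess this guarantee, define
$$\mathcal R_K=\inf_{\check\nu}\ \sup_{F\in\mathcal F_K(L,w,\Delta)}P_F(\check\nu\ne\nu(F)).$$
The infimum is over all estimators, including those that use $Q,K,L,w$ and $\Delta$.

### 4.2. The exact threshold

We impose the following condition on the noise.

**Condition (S).** $Q$ has a positive continuous density $q$. The function $\psi$ has no real zeros and is continuously differentiable outside a bounded set. For some $b,r>0$, as $|t|\to\infty$,
$$|\psi(t)|=e^{-(b+o(1))|t|^r},\qquad|\psi'(t)|\le e^{-(b+o(1))|t|^r}.$$

Gaussian, Student and symmetric stable laws satisfy Condition (S).

**Theorem 5.** *Assume Condition (S) and $m\ge n$. Let $L$, $w$ and $\Delta\le1$ depend on $n$, with $L$ bounded and $nL^2\to\infty$. Put*
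$$\Omega=\Big(\frac{\log(nL^2)}{2b}\Big)^{1/r},$$
*and suppose that $w\Omega/L\to\rho\in[0,\infty)$ and $\Delta\Omega\to s\in[0,\infty]$.*

(a) *If $\rho<\pi/\mathscr C$, or if $s<2\pi$, then $\mathcal R_\infty\to1$.*

(b) *If $s>2\pi$ and $\rho\,\kappa_\infty(s)>1$, then $\hat\nu_L$ with $\alpha=1/(nL^2)$ satisfies, for all large $n$,*
$$\sup_{F\in\mathcal F_\infty(L,w,\Delta)}P_F(\hat\nu_L\ne\nu)\le\frac1{nL^2}.$$

*In particular, when $s=\infty$, $\mathcal R_\infty$ tends to $1$ for $\rho<\pi/\mathscr C$ and to $0$ for $\rho>\pi/\mathscr C$. When $2\pi<s<\infty$, it tends to $0$ for $\rho>2\pi s/(s-2\pi)$.*

Consider the two noise laws in the simulations of Li and Loh, each with variance $\sigma^2$. For Gaussian noise, $(b,r)=(\sigma^2/2,2)$, and the critical weight is about $5.81\,\sigma L/\sqrt{\log(nL^2)}$. For $t_5$ noise, $(b,r)=(\sqrt3\sigma,1)$, and it is about $20.12\,\sigma L/\log(nL^2)$.

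### 4.3. Gaussian noise and clustered atoms

If the number of atoms is bounded, separations below $2\pi/\Omega$ can be resolved at a price in the weights. The next result gives that price for every sample size.

**Theorem 6.** *Let $Q=N(0,1)$, $2\le K<\infty$ and $0<\alpha<1/2$. There are positive constants $c,C$, depending only on $K$ and $\alpha$, with the following property. Let $m\ge n\ge1$, $0\le L\le1$, $0<\Delta\le1$ and $0<w\le(2K-2)!/(4K-4)^{2K-2}$. Put*
$$\Omega=\sqrt{\log(e+nL^2)},\qquad\Lambda=\frac{w\,\Omega\,\min(1,\Delta\Omega)^{2K-2}}{L+n^{-1/2}}.$$
*If $\Lambda\ge C$, then $P_F(\hat\nu_L\ne\nu)\le\alpha$ for all $F\in\mathcal F_K(L,w,\Delta)$. If $\Lambda\le c$, then $\mathcal R_K\ge1/2-\alpha$.*

Thus contamination affects only the constants as long as $L=O(n^{-1/2})$. For fixed $w$ and fixed $L>0$, the smallest resolvable separation is of order $(\log n)^{-(2K-1)/(4K-4)}$, compared with $n^{-1/(4K-4)}$ when $L=0$.

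## 5. Concluding remarks

Li and Loh discuss whether a larger ratio $m/n$ would improve detection. Our upper bounds hold with $m=n$, while our lower bounds hold with $Q$ known. A larger noise sample therefore does not move the threshold of Theorem 5.

The estimators $\hat\nu$ and $\hat\nu_L$ are defined by nonconvex searches, and we make no claim about their computational cost. By Theorem 4(b), an eigenvalue count with $T$ slightly below $\Omega$ succeeds when $s=\infty$ and $\rho>2\pi$. This is within a factor $2\mathscr C\approx1.08$ of the optimum.

For $2\pi<s<\infty$, Theorem 5 only places the transition between $\pi/\mathscr C$ and $1/\kappa_\infty(s)$. Its exact location there is open. We have also not determined the optimal boundaries for $m<n$ or for polynomially decaying $\psi$.

## Appendix

**Proof of Theorem 1.** Put $x_j=T\mu_j$ and $s=T\Delta$. Let $Z$ be the set of atoms of $F'$ multiplied by $T$, so that $|Z|<\nu$. Suppose that $h\not\equiv0$ is real, integrable and of bandwidth 1, and that
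$$h=0\text{ on }Z,\qquad h(x_j)\ge0\text{ for all }j,\qquad\sum_jh(x_j)\ge\kappa\|h\|_1.\tag{4}$$
The densities of the continuous parts of $F$ and $F'$ lie in $[0,L]$, so they differ by at most $L$. The Fourier transform of $h(T\,\cdot)$ is supported in $[-T,T]$ and bounded by $\|h\|_1/T$. Hence
$$w\kappa\|h\|_1\le\int h(Tx)\,d(F-F')(x)+\frac{L\|h\|_1}T\le\frac{\|h\|_1}T\Big(\frac1{2\pi}\int_{-T}^T|\widetilde F-\widetilde{F'}|+L\Big).$$
It remains to obtain (4) for each of the two entries in $\kappa_K(s)$.

*The first entry.* Choose $c\in\mathbb R^\nu\setminus\{0\}$ such that $u(x)=\sum_jc_j\operatorname{sinc}((x-x_j)/2)$ vanishes on $Z$. This is possible because $|Z|<\nu$. With $\Gamma$ as in Lemma 2 below, $(u(x_j))_j=\Gamma c$, and Plancherel's theorem gives $\|u\|_2^2=2\pi c^\top\Gamma c>0$. By that lemma, $c^\top\Gamma^2c\ge\ell_K(s)\,c^\top\Gamma c$. Thus $h=u^2$ satisfies (4) with $\kappa=\ell_K(s)/(2\pi)$.

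*The second entry.* Put $\eta=(2\pi/s)^{2/3}$. We may assume $\eta<1/5$. The function $S(x)=\operatorname{sinc}^2(\eta x/2)$ has bandwidth $\eta$. If $x_{j(x)}$ is a point nearest to $x$, the separation of the $x_j$ gives
$$\sum_{j\ne j(x)}S(x-x_j)\le2\sum_{i\ge1}\frac4{\eta^2s^2(i-1/2)^2}=\frac{4\pi^2}{\eta^2s^2}=\eta.\tag{5}$$
Let $k(x)=\varphi((1-2\eta)x/\pi)S(x)$. This function has bandwidth $1-\eta$, and
$$k(0)=1,\qquad|k|\le S,\qquad\|k\|_1\le\frac{\pi}{\mathscr C(1-2\eta)}.$$
Choose real $c_j$ with $\sum|c_j|=1$ such that $u(x)=\sum_jc_jk(x-x_j)$ vanishes on $Z$. Then $\|u\|_1\le\|k\|_1$, and by (5),
$$\sum_i|u(x_i)|\ge\sum_i|c_i|-\sum_j|c_j|\sum_{i\ne j}S(x_i-x_j)\ge1-\eta.$$

The values $u(x_j)$ may have either sign, and we correct this with a second factor. Choose $\sigma_j=\pm1$ with $\sigma_ju(x_j)\ge0$, and put $v(x)=\sum_j\sigma_jS(x-x_j)$. By (5), $|v|\le1+\eta$ and $\sigma_jv(x_j)\ge1-\eta$. Therefore $h=uv$ has bandwidth 1, vanishes on $Z$, and satisfies $h(x_j)\ge(1-\eta)|u(x_j)|$. Finally,
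$$\frac{\sum_jh(x_j)}{\|h\|_1}\ge\frac{\mathscr C}\pi\,\frac{(1-2\eta)(1-\eta)^2}{1+\eta}\ge\frac{\mathscr C}\pi(1-5\eta).\qquad\square$$

**Lemma 2.** *Let $x_1,\ldots,x_\nu$, with $\nu\le K$, be at least $s$ apart. Then every eigenvalue of $\Gamma=(\operatorname{sinc}((x_i-x_j)/2))_{i,j}$ is at least $\ell_K(s)$, and $\Gamma$ is positive definite.*

**Proof.** For $P(t)=\sum_jc_je^{\mathbf itx_j}$ we have $c^\top\Gamma c=\int_{-1/2}^{1/2}|P|^2$. By Montgomery and Vaughan (1974), the integral of $|P|^2$ over an interval $I$ differs from $|I|\sum|c_j|^2$ by at most $(2\pi/s)\sum|c_j|^2$. This gives the bound $1-2\pi/s$.

For the other bound, take $j$ with $|c_j|$ maximal. For $i\ne j$ put
$$\tau_i=\min\{1/(2\nu),\,1/|x_i-x_j|\},\qquad D_if(t)=f(t+\tau_i)-e^{\mathbf i\tau_ix_i}f(t).$$
The operator $D_i$ annihilates $e^{\mathbf itx_i}$. It multiplies $e^{\mathbf itx_j}$ by a number of modulus $2\sin(\tau_i|x_i-x_j|/2)\ge\min(1,s)/(4\nu)$. The product of the $D_i$ is a sum of $2^{\nu-1}$ shifts by amounts in $[0,1/2]$, with unimodular coefficients. Applying it to $P$ and taking norms in $L^2[-1/2,0]$ yields
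$$\frac{c_j^2}2\Big(\frac{\min(1,s)}{4\nu}\Big)^{2\nu-2}\le2^{2\nu-2}\,c^\top\Gamma c.$$
Now use $c_j^2\ge\nu^{-1}\sum_ic_i^2$ and $\nu\le K$. $\square$

**Proof of Lemma 1.** The functions $t\mapsto e^{-\mathbf itX_i}$ are independent unit vectors for $\|\cdot\|$, with mean $\widetilde F\psi$. Hence $\|\phi_n-\widetilde F\psi\|$ has expectation at most $n^{-1/2}$. It changes by at most $2/n$ when one observation is changed. The bounded differences inequality [McDiarmid (1989)] gives the tail bound, and the same argument applies to $\psi_m$. The remaining claims follow from the triangle inequality and the identity
$$z\psi_m-\phi_n=(z-\widetilde F)\psi+z(\psi_m-\psi)+(\widetilde F\psi-\phi_n).\qquad\square$$

**Proof of Theorem 2.** Apply Lemma 1 and the Borel–Cantelli lemma to each sample separately. Almost surely, $E_\varepsilon$ holds whenever $\min(m,n)$ is large. Fix such an outcome.

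Let $k_0$ be the least index for which $\mathcal M_{k_0}$ contains a distribution $F_0$ equivalent to $F$. Eventually $F_0$ fits, so $\hat\nu\le\hat k\le k_0$. Suppose that $(\hat k,\hat\nu)=(k,j)$ along a sequence with $\min(m,n)\to\infty$. It suffices to show that $j=\nu(F)$.

By Lemma 1 there are $F_i\in\mathcal M_k$, each with $j$ atoms, such that $\|(\widetilde F_i-\widetilde F)\psi\|\to0$. Since $|\psi|\ge1/2$ near the origin, $\widetilde F_i\to\widetilde F$ in $L^2$ on a neighborhood of the origin. The inequality
$$F_i(\{|x|>2/u\})\le\frac1u\int_{-u}^u(1-\operatorname{Re}\widetilde F_i)$$
then shows that $(F_i)$ is tight.

Along a subsequence, the atomic and nonatomic parts of $F_i$ converge weakly, say to $A'$ and $G'$. The measure $A'$ is carried by at most $j$ points of $\Theta_k$. The measure $G'$ satisfies (3) by the portmanteau theorem, and so it is nonatomic. Thus $F'=A'+G'$ lies in $\mathcal M_k$. It is equivalent to $F$ by dominated convergence and continuity of characteristic functions. It follows that $k=k_0$ and
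$$\nu(F)=\nu(F')\le j\le\nu(F_0)=\nu(F).$$

If $\{\psi\ne0\}$ is dense, equivalent distributions are equal. If $\psi$ has no integer zeros, they have the same reduction modulo $2\pi$. This reduction preserves the number of atoms when the atoms lie in $[0,2\pi)$. $\square$

**Proof of Theorem 3.** In case (a), translation invariance gives $\mathcal F[\mathcal B]\subset\mathcal M$, and Theorem 2 applies.

In case (b), since $\omega_{\mathcal B}$ is monotone, there are $c>0$ and $B_i\in\mathcal B$ with $B_i((0,1/i))\ge c$ for all $i$. Let $H_i$ be the restriction of $B_i$ to $(0,1/i)$, normalized to have mass 1. Then $H_i\le B_i/c$. Let $\Sigma$ be the complete metric space of probability vectors in $\ell^1$, and for $a\in\Sigma$ put
$$F_a=\frac{1-\beta}2(\delta_1+\delta_2)+\beta\sum_ia_iH_i\ \in\ \mathcal F[\mathcal B].$$

Suppose that $\check\nu_n$ is consistent along a sequence of sample sizes $(n,m_n)$. The sets
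$$\Sigma_N=\{a:P_{F_a}(\check\nu_n=2)\ge1/2\text{ for all }n\ge N\}$$
cover $\Sigma$. They are closed, because $a\mapsto F_a$ is continuous in total variation. By Baire's theorem some $\Sigma_N$ has an interior point $a$. Hence there is $\eta\in(0,1)$ such that $a^{(i)}=(1-\eta)a+\eta e_i\in\Sigma_N$ for every coordinate vector $e_i$.

Let $q$ be the density of $Q$. Continuity of translation in $L^1$ gives $H_i*q\to q$ in $L^1$. Therefore $F_{a^{(i)}}*Q\to F^\circ*Q$ in total variation, where
$$F^\circ=\frac{1-\beta}2(\delta_1+\delta_2)+\beta\eta\,\delta_0+\beta(1-\eta)\sum_ia_iH_i.$$
It follows that $P_{F^\circ}(\check\nu_n=2)\ge1/2$ for every $n\ge N$. But $F^\circ$ satisfies all the stated restrictions and has three atoms, which contradicts consistency. $\square$

**Proof of Theorem 4.** We work on $E_\varepsilon$, which has probability at least $1-\alpha$. If $|z|\le1$ and $\|z\psi_m-\phi_n\|<\varepsilon$, then Lemma 1 and the Cauchy–Schwarz inequality give
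$$\frac1{2\pi}\int_{-T}^T|z-\widetilde F|\le\frac{2\varepsilon\sqrt\pi R(T)}{2\pi}\le\varepsilon R(T).\tag{6}$$
Since $F$ fits, $\hat\nu_L\le\nu$. Under the condition in (a), a fitting $F'\in\mathcal F(L)$ with fewer atoms would contradict Theorem 1 and (6) with $z=\widetilde{F'}$.

For (b), the value $z(t)$ minimizes $|y\psi_m(t)-\phi_n(t)|$ over $|y|\le1$. Since $F$ fits, (6) applies to this $z$. Write the kernel of $\hat M_T$ as the sum of the kernels of the atomic part of $F$, of $G$, and of $z-\widetilde F$.

The first operator has rank $\nu$. Its nonzero eigenvalues are those of $T\Pi^{1/2}\Gamma\Pi^{1/2}$, where $\Pi=\operatorname{diag}(\pi_j)$ and $x_j=T\mu_j$. By Lemma 2 they are at least $wT\ell_K(T\Delta)$. The second operator has quadratic form
$$\int\Big|\int_{-T/2}^{T/2}e^{\mathbf itx}f(t)\,dt\Big|^2dG(x)\in[0,\,2\pi L\|f\|_2^2].$$
The third has norm at most $2\pi\zeta$, by (6) and Young's inequality. Weyl's inequalities for the decreasingly ordered eigenvalues now give
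$$\lambda_{\nu+1}(\hat M_T)\le2\pi(L+\zeta)<wT\ell_K(T\Delta)-2\pi\zeta\le\lambda_\nu(\hat M_T).\qquad\square$$

**Proof of Theorem 5.** For (b), choose $\eta\in(0,1)$ with $(1-\eta)\rho\,\kappa_\infty((1-\eta)s)>1$, and put $T=(1-\eta)\Omega$. By Condition (S),
$$R(T)\le e^{(b+o(1))T^r}=(nL^2)^{(1-\eta)^r/2+o(1)},$$
while $\varepsilon/L=(nL^2)^{-1/2+o(1)}$. Hence $\varepsilon R(T)=o(L)$, and Theorem 4(a) applies for large $n$.

For (a), fix an integer $N\ge1$. We construct $N+1$ members of the class that have different numbers of atoms and are asymptotically indistinguishable.

*Step 1: the construction.* Take $\tau,A_0,A_1,g$ from Lemma 3 below. The positive measures $U_0=A_0+g_+$ and $U_1=A_1+g_-$ have difference $U_1-U_0=\xi$, and so they have equal mass. Let $U_{j,l}$ be $L/\Omega$ times the image of $U_j$ under $x\mapsto2l+x/\Omega$. For $0\le i\le N$ put
$$F_i=B+\sum_{l=1}^iU_{1,l}+\sum_{l=i+1}^NU_{0,l},$$
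where
$$B=\pi_0\delta_0+c_1\sum_{\substack{j\in\mathbb Z\\2N+2\le|j|\le L^{-1/2}}}j^{-2}\delta_j+\frac{c_1L}{1+Lx^2}\,dx.$$
Here $\pi_0$ makes the total mass 1. The constant $c_1>0$ is so small that $c_1<1-\|g\|_\infty$ and $c_1(\pi^2/3+\pi\sqrt L)\le1/4$ for all $n$. Since $L/\Omega\to0$, we have $\pi_0\ge1/2$ for large $n$.

*Step 2: membership in the class.* Each $x$ is at distance less than 1 from at most one site $2l$. So the continuous part of $F_i$ has density at most
$$L\Big(\|g\|_\infty+N\sup_{|y|\ge\Omega}|g(y)|+c_1\Big),$$
which is at most $L$ for large $n$.

The atoms of $B$ have weights at least $\min(1/2,c_1L)$, which eventually exceeds $w$. By the strict inequalities in Lemma 3, the atoms of each $U_{j,l}$ eventually have weights at least $w$ and mutual distances at least $\Delta$. They lie within $O(1/\Omega)$ of $2l$, so all other distances between atoms are eventually at least 1. Thus $F_i\in\mathcal F_\infty(L,w,\Delta)$ and $\nu(F_i)=\nu(F_0)+i$.

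*Step 3: indistinguishability.* Let $p_i=F_i*q$. We claim that $p_0(x)\ge c_2/(1+x^2)$, with $c_2>0$ independent of $n$. Since $q$ is bounded below on compact sets, it suffices to find mass of order $1/(1+x^2)$ in $B$ within distance $2N+2$ of $x$. There are three cases:

- If $|x|\le2N+2$, use the atom at 0.
- If $2N+2<|x|\le L^{-1/2}$, use the atom at $\operatorname{sgn}(x)\lfloor|x|\rfloor$.
- Otherwise, use the continuous part, whose density at $y$ is at least $c_1/(2y^2)$ for $|y|\ge|x|$.

The function $\widetilde F_i-\widetilde F_0=(L/\Omega)\,\widetilde\xi(t/\Omega)\sum_{l\le i}e^{-2\mathbf ilt}$ vanishes for $|t|\le\tau\Omega$. It is continuously differentiable, and both it and its derivative are $O(L)$ uniformly in $t$. By Plancherel's theorem and Condition (S),
$$\chi^2(p_i,p_0)\le\frac1{c_2}\int(1+x^2)(p_i-p_0)^2\,dx=O(L^2)\int_{|t|\ge\tau\Omega}(|\psi|^2+|\psi'|^2)\,dt\le L^2(nL^2)^{-\tau^r+o(1)}.$$
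This is $o(1/n)$ because $\tau>1$.

The second sample has the same law under every $F_i$. The total variation distance between the laws of the data under $F_i$ and $F_0$ is therefore at most
$$\tfrac12\big\{(1+\chi^2(p_i,p_0))^n-1\big\}^{1/2},\tag{7}$$
which tends to 0. Hence $\sum_{i=0}^NP_{F_i}(\check\nu=\nu(F_i))\le1+o(1)$, uniformly over estimators $\check\nu$. This gives $\liminf\mathcal R_\infty\ge1-1/(N+1)$, and $N$ was arbitrary. $\square$

**Lemma 3.** *Let $0\le\rho<\infty$ and $0\le s\le\infty$, with $\rho<\pi/\mathscr C$ or $s<2\pi$. There exist $\tau>1$, finitely supported nonnegative measures $A_0,A_1$, and a real function $g$ such that:*

(i) *$A_1$ has exactly one more atom than $A_0$;*

(ii) *in each $A_j$, all weights exceed $\rho$ and all distances between distinct atoms exceed $s$;*

(iii) *$\|g\|_\infty<1$ and $g(x)=O(x^{-4})$ as $|x|\to\infty$;*

(iv) *the Fourier transform of $\xi=A_1-A_0-g$ vanishes on $[-\tau,\tau]$.*

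**Proof.** *Case $\rho<\pi/\mathscr C$.* Choose $\rho'>\rho$, $\tau>1$ and $\eta>0$ with $\rho'\mathscr C(\tau+\eta)<\pi$. By (2) and scaling, $|f(0)|\le\pi^{-1}\mathscr C(\tau+\eta)\|f\|_1$ for integrable $f$ of bandwidth $\tau+\eta$. The Hahn–Banach theorem gives a real $g_0$ with $|g_0|\le\mathscr C(\tau+\eta)/\pi$ and $f(0)=\int fg_0$ for all real such $f$. The identity extends to complex $f$ by linearity.

Put $A_0=0$, $A_1=\rho'\delta_0$ and $g(x)=\rho'g_0(x)\operatorname{sinc}^4(\eta x/4)$. For $|t|\le\tau$, the function $e^{-\mathbf itx}\operatorname{sinc}^4(\eta x/4)$ has bandwidth $\tau+\eta$, so $\widetilde g(t)=\rho'$. This proves (i)–(iv).

*Case $s<2\pi$.* We insert one extra point into a lattice by compressing it slowly. Choose $\rho'>\rho$, $a>s$ and $1<\tau<\tau'$ with $a\tau'<2\pi$. Let $H$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For a large integer $J$ put $y(u)=u-H(u/J)$ and
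$$A_0=\rho'\sum_{j=0}^{J-1}\delta_{aj},\qquad A_1=\rho'\sum_{j=0}^Jy'(j)\,\delta_{ay(j)}.$$
Since $y'\to1$ uniformly as $J\to\infty$, (i) and (ii) hold for large $J$.

The inverse $u(x)$ of $y$ satisfies $u'\ge1$, $u''=O(J^{-2})$ and $u'''=O(J^{-3})$. Moreover, $u(x)-x$ equals 0 for $x\le0$ and 1 for $x\ge J-1$. Fix $|t|\le\tau'$. Let $f$ be smooth, supported in $(-1,J)$, and equal to $e^{-\mathbf iatx}$ on $[0,J-1]$. Poisson summation, applied to $f(y(\cdot))y'(\cdot)$ and to $f$, gives
$$\frac{\widetilde A_1(t)-\widetilde A_0(t)}{\rho'}=\sum_{k\in\mathbb Z}\int f(x)\big(e^{2\pi\mathbf iku(x)}-e^{2\pi\mathbf ikx}\big)dx=\sum_{k\ne0}\int_0^{J-1}\big(e^{\mathbf i\Phi_k(x)}-e^{\mathbf i(2\pi k-at)x}\big)dx,$$
where $\Phi_k(x)=2\pi ku(x)-atx$.

We have $|\Phi_k'|\ge(2\pi-a\tau')|k|$, and the same bound holds for the linear phase. Integrate each exponential by parts twice. The boundary terms cancel, because at both endpoints the two phases agree modulo $2\pi$ and have the same derivatives. The $k$th term is therefore bounded by
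$$\int_0^{J-1}\big|\big(\Phi_k''/(\Phi_k')^3\big)'\big|\,dx=O(k^{-2}J^{-2}).$$
Thus $\widetilde A_1-\widetilde A_0=O(J^{-2})$ uniformly on $[-\tau',\tau']$.

Fix a real Schwartz function $V$ whose Fourier transform equals 1 on $[-\tau,\tau]$ and vanishes outside $[-\tau',\tau']$. Then $g=(A_1-A_0)*V$ is a Schwartz function satisfying (iv). Fourier inversion gives $\|g\|_\infty=O(J^{-2})$, so (iii) holds for large $J$. $\square$

**Proof of Theorem 6.** For the upper bound, take $T=\Omega/2$. Then
$$R(T)\le\{2T(1+T^2)\}^{1/2}e^{T^2/2}\le2e^{2T^2}=2(e+nL^2)^{1/2}.$$
So $\varepsilon R(T)$ is at most $L+n^{-1/2}$ times a constant depending on $\alpha$. The first claim follows from Theorem 4(a) and the second entry of $\ell_K$.

For the lower bound, $C_1,C_2,\ldots$ denote positive constants depending only on $K$.

*Step 1: the atoms.* We construct probability measures $A_0,A_1$ on $I=[-1,2K]$ with different numbers of atoms. Each has at most $K$ atoms, weights at least $2w$ and separation at least $\Delta$. For some $d\in\{0,2K-2\}$ and $\gamma>0$, and for all smooth real $f$, they satisfy
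$$\Big|\int f\,d(A_1-A_0)\Big|\le\gamma\sup_I|f^{(d)}|,\qquad\gamma\,\Omega^{d+1}\le C_1\Lambda(L+n^{-1/2}).\tag{8}$$
If $\Delta\Omega>1$, take $A_0=\delta_0$, $A_1=(1-2w)\delta_0+2w\delta_1$, $d=0$ and $\gamma=4w$.

If $\Delta\Omega\le1$, we use interlacing atoms with matching moments, as is usual when $G=0$ [cf. Gassiat and Naulet (2026)]. Let $d=2K-2$. Put $x_0=-a$ with $0<a\le\Delta$, and $x_j=(j-1)\Delta$ for $1\le j\le d$. Let $A_1$ and $A_0$ be the positive and negative parts of
$$2w(d\Delta)^d\sum_{j=0}^d\frac{\delta_{x_j}}{\prod_{i\ne j}(x_j-x_i)}.$$
The signs alternate, so $A_1$ has $K$ atoms and $A_0$ has $K-1$, each with separation at least $\Delta$. All weights are at least $2w$, since $|x_j-x_i|\le d\Delta$.

The sum represents a divided difference of order $d$. Hence $A_0$ and $A_1$ have equal mass, and (8) holds with $\gamma=2w(d\Delta)^d/d!$. The common mass is continuous in $a$. It equals $w(2d)^d/d!\le1$ at $a=\Delta$ and tends to infinity as $a\to0$. Choose $a$ so that it equals 1.

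*Step 2: the continuous parts.* Put $T=0$ if $L\le n^{-1/2}$, and $T=2\Omega$ otherwise. Define
$$k_T(x)=\frac{e^{-x^2}}{2\pi}\int_{-T}^Te^{\mathbf itx}\,dt,\qquad g=(A_1-A_0)*k_T.$$
Then $\int g=0$, and $g=0$ if $T=0$. If $T=2\Omega$, then $|k_T^{(d)}(x)|\le C_2T^{d+1}e^{-x^2/2}$, and (8) gives $\|g\|_\infty+\|g\|_1\le C_3\Lambda L$.

Assume $\Lambda\le1/C_3$, and put $W=1+\|g\|_1/2\le2$. Then
$$F_0=(A_0+g_+)/W,\qquad F_1=(A_1+g_-)/W$$
belong to $\mathcal F_K(L,w,\Delta)$ and have different numbers of atoms.

*Step 3: indistinguishability.* Let $q$ be the standard normal density and $p_i=F_i*q$. Then $p_1-p_0=W^{-1}(A_1-A_0)*D$, where $D=q-k_T*q$. Completing the square gives
$$\int e^{-x^2+\mathbf itx}q(y-x)\,dx=3^{-1/2}e^{-y^2/3+\mathbf ity/3-t^2/6}.$$
The integral of the right side over all $t$ equals $2\pi q(y)$. Hence
$$D(y)=\frac{e^{-y^2/3}}{2\pi\sqrt3}\int_{|t|>T}e^{\mathbf ity/3-t^2/6}\,dt,\qquad|D^{(d)}(y)|\le C_4e^{-T^2/7}e^{-0.3y^2}.$$
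By (8), $|p_1(y)-p_0(y)|\le C_5\gamma e^{-T^2/7}e^{-0.29y^2}$. Also $p_0(y)\ge\frac12(A_0*q)(y)\ge e^{-0.51y^2}/C_6$.

For both choices of $T$ we have $e^{-2T^2/7}\le4/(e+nL^2)$. Using (8) and $\Omega\ge1$, we obtain
$$n\chi^2(p_1,p_0)\le\frac{C_7\,n\gamma^2}{e+nL^2}\le C_8\Lambda^2.$$
By (7), the laws of the data under $F_0$ and $F_1$ are within total variation distance $2\alpha$ once $\Lambda$ is small enough. Every estimator then errs with probability at least $1/2-\alpha$ under one of them. $\square$

## References

Bondarenko, A., Ortega-Cerdà, J., Radchenko, D. and Seip, K. (2025). The Hörmander–Bernhardsson extremal function. *Acta Math.*, to appear. arXiv:2504.05205.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias. I, II. *Theory Probab. Appl.* **52**. arXiv:math/0409471.

Dacunha-Castelle, D. and Gassiat, E. (1997). The estimation of the order of a mixture model. *Bernoulli* **3** 279–299.

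Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gugushvili, S., van Es, B. and Spreij, P. (2011). Deconvolution for an atomic distribution: Rates of convergence. *J. Nonparametr. Stat.* **23**. arXiv:1007.1906.

Hörmander, L. and Bernhardsson, B. (1993). An extension of Bohr's inequality. In *Boundary Value Problems for Partial Differential Equations and Applications*. *RMA Res. Notes Appl. Math.* **29** 179–194. Masson, Paris.

James, L. F., Priebe, C. E. and Marchette, D. J. (2001). Consistent estimation of mixture complexity. *Ann. Statist.* **29** 1281–1296.

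Lewicki, M. S. (1998). A review of methods for spike sorting: The detection and classification of neural action potentials. *Network* **9** R53–R78.

Li, M. and Loh, W.-L. (2011). Estimating the number of neurons in multi-neuronal spike trains. *Ann. Appl. Stat.* **5** 176–200.

Liu, P. and Zhang, H. (2021). A theory of computational resolution limit for line spectral estimation. *IEEE Trans. Inform. Theory* **67**. arXiv:2003.02917.

Liu, X. and Zhang, H. (2024). Model selection and parameter estimation of one-dimensional Gaussian mixture models. arXiv:2404.12613.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. 47th ACM Symposium on Theory of Computing*. arXiv:1408.1681.

Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc. (2)* **8** 73–82.

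Panov, V. and Ryabchenko, A. (2026). Statistical inference based on band-limited kernels: Rational-infinitely divisible distributions and beyond. arXiv:2607.05048.
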